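# Stochastic Stability of Aspiration-based Perturbed Learning Automata: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Chasparis's *Aspiration-based Perturbed Learning Automata* asserts that, in a coordination game, the invariant measures of the dynamics concentrate on pure Nash equilibria as the perturbation vanishes. It cannot be proved as printed: we show that it fails in every coordination game. We give a short, self-contained proof of the corrected statement. In every positive-utility game, the invariant measures converge to the unique invariant distribution of a finite chain on *all* pure strategy states. The proof rests on one inequality, which makes a power of the probability of any action profile a submartingale. The same inequality recovers concentration on Nash equilibria, under a strictness condition, when the reinforcement of unsatisfactory actions also vanishes.

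## I. Introduction

In payoff-based learning, the agents of a repeated game adapt using only their own rewards. If they also make rare random errors, or *trembles*, their long-run behavior is described by the limit of the invariant measures as the error rate $\lambda$ tends to zero. Chasparis [1] introduced *aspiration-based perturbed learning automata* (APLA) to steer this limit towards efficient equilibria, such as $(A,A)$ in Table I. The main result there, [1, Theorem 4.1], asserts that in every coordination game the limit is the invariant distribution of a finite chain on the pure Nash equilibria.

**Table I. The Stag-Hunt game**

| | A | B |
|---|---|---|
| **A** | 5, 5 | 1, 3 |
| **B** | 3, 1 | 4, 4 |

**That assertion is false.** Informally, APLA reinforces every action that is played, even a disappointing one. A single tremble can therefore lead the agents from $(A,A)$ to settle at $(B,A)$, and the way back also requires a tremble. Both moves occur at rates of order $\lambda$, so $(B,A)$ keeps positive mass in the limit. Corollary 4.1 proves the failure for every coordination game.

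The correct statement replaces the equilibria by all pure strategy states and builds the finite chain from single trembles. This form of the statement is due to Chasparis. It appears for automata without aspirations in [2] and [3, Theorem 3.1], and for a later variant of APLA with measurement noise in [5, Theorem 1] (see also [4]). We know of no earlier refutation of the version in [1].

The proof in [2], [3], which [5] follows, descends from [6], [7]. It first establishes absorption through infinite products and a Borel–Cantelli argument. It then invokes an ergodic theorem for a limiting kernel and for uniform convergence to it. Finally, it passes to the limit in a resolvent and in a "lifted" chain.

The present proof needs none of these constructions. One application of the arithmetic–geometric mean inequality gives a submartingale, which yields absorption, continuity of the absorption probabilities, and irreducibility of the finite chain. The theorem then follows by reading the invariance equation at orders zero and one in $\lambda$.

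Two underlying ideas are classical. Bounding the absorption probabilities of a learning model by sub- and superharmonic functions goes back to Norman [8]. Testing a perturbed invariance equation against harmonic functions is standard for singularly perturbed finite chains [9]; see also [10] for the reduction to a chain on absorbing states. Our contribution is the particular submartingale and its use for every model-specific step.

Sections II and III recall the games and the dynamics. Section IV states the corrected theorem and refutes the printed one. Section V contains the proof. Section VI, which that proof does not use, examines when Nash equilibria are selected. Section VII concludes.

**Notation:**

- $e_a$ is the unit vector of action $a$, and $\Delta(k)$ is the probability simplex in $\mathbb R^k$.
- $\boldsymbol\delta_z$ is the point mass at $z$, and $\mu[f]\doteq\int f\,d\mu$.
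- $|\cdot|$ is the Euclidean norm of a vector or the cardinality of a set.

## II. Coordination Games

Each agent $i\in\mathcal I=\{1,\dots,n\}$ has a finite action set $\mathcal A_i$ and a utility $u_i$ on $\mathcal A\doteq\prod_i\mathcal A_i$. As in [1], **all utilities are assumed strictly positive**. The set of pure Nash equilibria is $\mathcal A^*$.

**Definition 2.1 (Coordination game [1]).** A game with $n\ge2$ is a *coordination game* if:

(a) at each $\alpha\notin\mathcal A^*$, some agent has a best response that lowers no other agent's utility;

(b) at each $\alpha\in\mathcal A^*$, some agent has a deviation that strictly lowers every agent's utility, including its own.

The deviation in (b) leads to a profile outside $\mathcal A^*$, because the deviator gains by undoing it. In particular, $\mathcal A^*\ne\mathcal A$ in every coordination game.

## III. Aspiration-based Perturbed Learning Automata (APLA)

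Agent $i$ holds a strategy $x_i\in\Delta(|\mathcal A_i|)$ and an aspiration level $\rho_i$ in an interval $[\underline\rho,\overline\rho]$ that contains all utility values. Fix $h,\nu\in(0,1]$ and $\epsilon>0$ with $\epsilon u_i(\alpha)<1$ for all $i,\alpha$. Let

$$\phi(y)\doteq\begin{cases}1,&y\ge0,\\ \max(h,\,1+y/h),&y<0.\end{cases}$$

In each round the agents choose actions independently. With probability $1-\lambda$, agent $i$ samples from $x_i$. Otherwise it *trembles* and samples uniformly from $\mathcal A_i$. If the resulting profile is $\beta$, the updates are

$$x_i^+=x_i+\gamma_i\,(e_{\beta_i}-x_i),\qquad \gamma_i\doteq\epsilon\,u_i(\beta)\,\phi\big(u_i(\beta)-\rho_i\big),\tag{1}$$

$$\rho_i^+=\rho_i+\nu\,\big(u_i(\beta)-\rho_i\big).\tag{2}$$

Section V uses only two facts about the gain $\gamma_i$: it is continuous in $\rho_i$, and

$$0<c\le\gamma_i<1,\qquad\text{where } c\doteq h\,\epsilon\min_{j,\alpha}u_j(\alpha).\tag{3}$$

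By (1) and (3), *an action that has just been played has probability at least $c$ in the updated strategy.*

Reference [1] also requires $\nu$ to be large relative to $\epsilon$ (its Property 3.1). All results below hold with or without this requirement.

## IV. Stochastic Stability

### A. Terminology and notation

The state $z=(\alpha,x,\rho)$ lists the last action profile, the strategies and the aspiration levels. It lies in the compact metric space

$$\mathcal Z\doteq\mathcal A\times\prod_i\Delta(|\mathcal A_i|)\times[\underline\rho,\overline\rho]^n.$$

Equations (1)–(2) define continuous maps $F_\beta(z)\doteq(\beta,x^+,\rho^+)$. The transition operator of APLA is

$$P_\lambda f(z)=\sum_{\beta\in\mathcal A}\ \prod_{i}\Big((1-\lambda)x_{i\beta_i}+\frac{\lambda}{|\mathcal A_i|}\Big)\,f(F_\beta(z)).\tag{4}$$

Let $P\doteq P_0$ be the *unperturbed* operator. Let $Q$ be the operator of a round in which exactly one agent, chosen uniformly, trembles. All these operators are finite sums with continuous coefficients, so they preserve continuity. Expanding the product in (4) gives, for bounded $f$ and uniformly on $\mathcal Z$,

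$$P_\lambda f=Pf+n\lambda\,(Qf-Pf)+O(\lambda^2).\tag{5}$$

An *invariant probability measure* (i.p.m.) of $P_\lambda$ is a probability measure $\mu_\lambda$ with $\mu_\lambda P_\lambda=\mu_\lambda$. One exists by the Krylov–Bogolyubov theorem, since $\mathcal Z$ is compact and $P_\lambda$ preserves continuity.

**Definition 4.1 (Pure strategy state).** The *pure strategy state* of $\alpha\in\mathcal A$ is

$$s_\alpha\doteq\big(\alpha,(e_{\alpha_i})_i,(u_i(\alpha))_i\big).$$

Put $\mathcal S\doteq\{s_\alpha:\alpha\in\mathcal A\}$ and $\mathcal S^*\doteq\{s_\alpha:\alpha\in\mathcal A^*\}$. The neighborhood $\mathcal N_\delta(s_\alpha)$ consists of the states with action profile $\alpha$ whose components $x$ and $\rho$ are at distance less than $\delta$ from those of $s_\alpha$.

### B. Stochastic stability

Let $\tilde P$ and $\tilde Q$ be the operators of a round conditioned on at most one tremble and on at least two trembles, respectively. The statement of [1, Theorem 4.1] is the following.

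> **Printed claim.** In every coordination game there is a unique probability vector $\pi$ on $\mathcal S^*$ such that:
>
> (a) every family of i.p.m.'s $\mu_\lambda$ converges weakly to $\sum_{s\in\mathcal S^*}\pi_s\boldsymbol\delta_s$ as $\lambda\downarrow0$;
>
> (b) for small $\delta>0$, $\pi$ is invariant for the matrix with entries $\lim_{t\to\infty}\tilde Q\tilde P^t(s,\mathcal N_\delta(s'))$, $s,s'\in\mathcal S^*$.

The true statement has $\mathcal S,P,Q$ in place of $\mathcal S^*,\tilde P,\tilde Q$, and it needs no coordination hypothesis.

**Theorem 4.1 (Stochastic stability).** *In every finite game with positive utilities there is a unique probability vector $\pi=(\pi_\alpha)_{\alpha\in\mathcal A}$ such that:*

*(a) every family of i.p.m.'s $\mu_\lambda$ of $P_\lambda$ converges weakly to $\sum_{\alpha\in\mathcal A}\pi_\alpha\boldsymbol\delta_{s_\alpha}$ as $\lambda\downarrow0$;*

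*(b) $\pi$ is the unique invariant distribution of the stochastic matrix*

$$\hat P_{\alpha\beta}\doteq\lim_{t\to\infty}QP^t\big(s_\alpha,\mathcal N_\delta(s_\beta)\big),\tag{6}$$

*where the limit exists and is the same for all $\delta>0$.*

*Moreover, $\pi_\alpha>0$ for every $\alpha\in\mathcal A$.*

**Corollary 4.1.** *Both parts of the printed claim fail in every coordination game, for all parameters allowed in Section III.*

*Proof.* There is a profile $\alpha\notin\mathcal A^*$, and the weak limit gives $s_\alpha$ mass $\pi_\alpha>0$. So (a) fails.

For (b), fix $\lambda\in(0,1)$ and $s\in\mathcal S^*$, and let

$$\sigma_t\doteq\sum_{s'\in\mathcal S^*}\tilde Q\tilde P^t(s,\mathcal N_\delta(s')).$$

These neighborhoods are disjoint, so $\sigma_t$ is at most the probability that the current profile lies in $\mathcal A^*$. Under $\tilde P$, each agent is the sole trembler with some probability $\theta>0$. Hence an equilibrium that has just been played is followed by the deviation of Definition 2.1(b) with probability at least $\kappa\doteq\theta c^{n-1}/|\mathcal A|$.

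That deviation leaves $\mathcal A^*$, so $\sigma_{t+1}\le1-\kappa\sigma_t$. If the matrix in (b) exists, all its row sums are therefore at most $1/(1+\kappa)<1$, and it has no invariant probability vector. ∎

The argument of [1] breaks at its Proposition 5.2(d). The preceding proposition there says that the $\tilde P$-process *reaches* neighborhoods of $\mathcal S^*$, and this is then used as though the process *remained* in them.

## V. Technical Derivation

The proof of Theorem 4.1 uses three textbook facts:

- A bounded submartingale converges almost surely.
- Every sequence of probability measures on a compact metric space has a weakly convergent subsequence.
- An irreducible finite stochastic matrix has exactly one invariant distribution, and its entries are positive.

### A. Unperturbed process

Let $Z_t=(\alpha(t),x(t),\rho(t))$ be the chain with operator $P$. Write $\mathbb P_z$ and $\mathbb E_z$ for its law and expectation when $Z_0=z$. Define

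$$p_\beta(z)\doteq\prod_i x_{i\beta_i},\qquad m\doteq2/c.$$

Thus $p_\beta$ is the probability that $\beta$ is played next.

**Lemma 5.1.** *For every $\beta\in\mathcal A$, we have $P(p_\beta^{\,m})\ge p_\beta^{\,m-1}$.*

*Proof.* If $\beta$ is played, then (1), (3) and the weighted arithmetic–geometric mean inequality give

$$x^+_{i\beta_i}\ge(1-c)\,x_{i\beta_i}+c\ge x_{i\beta_i}^{\,1-c}.$$

So $p_\beta(F_\beta(z))\ge p_\beta(z)^{1-c}$. Keeping only the term $\beta$ in (4), with $\lambda=0$, we get

$$P(p_\beta^{\,m})\ge p_\beta\cdot p_\beta^{\,m(1-c)}=p_\beta^{\,m-1}.\qquad∎$$

**Proposition 5.1 (Absorption).**

*(a) From every initial state, $Z_t$ converges almost surely to a random point $Z_\infty\in\mathcal S$.*

*(b) The function $g_\beta(z)\doteq\mathbb P_z[Z_\infty=s_\beta]$ is continuous, and $Pg_\beta=g_\beta\ge p_\beta^{\,m}$.*

*Proof.* (a) Fix $\beta$ and put $Y_t\doteq p_\beta(Z_t)\in[0,1]$. By Lemma 5.1,

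$$\mathbb E_z[Y_{t+1}^m\mid Z_0,\dots,Z_t]\ge Y_t^{m-1}\ge Y_t^m.$$

So $Y_t^m$ is a bounded submartingale, and $Y_t$ has an almost sure limit $Y_\infty$. Taking expectations and letting $t\to\infty$ gives $\mathbb E_z[Y_\infty^m]=\mathbb E_z[Y_\infty^{m-1}]$. This forces $Y_\infty\in\{0,1\}$ almost surely.

Since $\sum_\beta p_\beta=1$, almost surely exactly one $\beta$ has $p_\beta(Z_t)\to1$. For this $\beta$, $x_i(t)\to e_{\beta_i}$ for all $i$. An action just played has probability at least $c$, so $\alpha(t)=\beta$ for all large $t$. Then $\rho_i(t)\to u_i(\beta)$ by (2), and $Z_t\to s_\beta$.

(b) By the proof of (a), the continuous functions $P^t(p_\beta^{\,m})(z)=\mathbb E_z[Y_t^m]$ increase to $g_\beta(z)$. Hence $Pg_\beta=g_\beta\ge p_\beta^{\,m}$, and each $g_\beta$ is lower semicontinuous. Since $g_\beta=1-\sum_{\alpha\ne\beta}g_\alpha$, it is also upper semicontinuous. ∎

### B. Invariant probability measures of the perturbed process

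**Proposition 5.2 (Limit points).** *Suppose that $\mu_\lambda\to\mu$ weakly along a sequence $\lambda\downarrow0$, and put $\pi_\beta\doteq\mu[g_\beta]$. Then*

$$\mu=\sum_\alpha\pi_\alpha\boldsymbol\delta_{s_\alpha}\qquad\text{and}\qquad\pi_\beta=\sum_\alpha\pi_\alpha\,Qg_\beta(s_\alpha)\quad\text{for all }\beta.$$

*Proof.* For continuous $f$, invariance and (5) give

$$0=\mu_\lambda[Pf-f]+n\lambda\,\mu_\lambda[Qf-Pf]+O(\lambda^2).\tag{7}$$

In the limit, $\mu[Pf]=\mu[f]$. Iterating, and using Proposition 5.1(a) with bounded convergence,

$$\mu[f]=\lim_{t\to\infty}\mu[P^tf]=\sum_\alpha\mu[g_\alpha]\,f(s_\alpha).$$

This is the first identity.

Now take $f=g_\beta$ in (7). The first term vanishes because $Pg_\beta=g_\beta$. Dividing by $n\lambda$ and passing to the limit gives $\mu[Qg_\beta]=\mu[g_\beta]$, which is the second identity. ∎

### C. Equivalent finite-state Markov process

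**Proposition 5.3.** *The limit (6) equals $Qg_\beta(s_\alpha)$, and $\hat P$ is an irreducible stochastic matrix.*

*Proof.* By Proposition 5.1(a), the indicator of $\{Z_t\in\mathcal N_\delta(s_\beta)\}$ converges almost surely to that of $\{Z_\infty=s_\beta\}$. This gives the formula. The rows sum to one because $\sum_\beta g_\beta=1$.

Suppose that $\beta$ differs from $\alpha$ exactly in coordinate $i$. Then $Q$ moves $s_\alpha$ to $F_\beta(s_\alpha)$ with probability $1/(n|\mathcal A_i|)$. At that state $g_\beta\ge p_\beta^{\,m}\ge c^m$, so $\hat P_{\alpha\beta}>0$. Such unilateral changes connect any two profiles. ∎

### D. Proof of Theorem 4.1

By Proposition 5.3, $\hat P$ has a unique invariant distribution $\pi$, whose entries are positive. By Proposition 5.2, every weak limit point of $\mu_\lambda$ as $\lambda\downarrow0$ equals $\sum_\alpha\pi_\alpha\boldsymbol\delta_{s_\alpha}$. By compactness, the whole family converges to this measure. ∎

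## VI. Convergence to Nash Outcomes

### A. Weak reinforcement of unsatisfactory actions

The conclusion sought in [1] can be partly recovered by letting $h\downarrow0$ after $\lambda\downarrow0$, with $\epsilon$ and $\nu$ fixed. The following constants do not depend on $h$:

$$c_0\doteq\epsilon\min_{j,\alpha}u_j(\alpha),\qquad m_0\doteq 2/c_0,\qquad b\doteq\frac{c_0^{m_0}}{n|\mathcal A|}.$$

**Lemma 6.1.** *If $\alpha$ and $\beta$ differ in two or more coordinates, then $\hat P_{\alpha\beta}=0$. If they differ exactly in coordinate $i$, then:*

*(a) $u_i(\beta)\ge u_i(\alpha)$ implies $\hat P_{\alpha\beta}\ge b$;*

*(b) $u_i(\beta)\le u_i(\alpha)-h$ implies $\hat P_{\alpha\beta}\le m_0h$.*

*Proof.* Under $P$, an action of probability zero keeps probability zero. A single tremble at $s_\alpha$ gives positive probability to at most one new action. This proves the first assertion. When $\alpha$ and $\beta$ differ exactly in coordinate $i$, it also gives

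$$\hat P_{\alpha\beta}=\frac{g_\beta(z)}{n|\mathcal A_i|},\qquad z\doteq F_\beta(s_\alpha).$$

Starting from $z$, only $\alpha$ and $\beta$ are ever played. The strategies of the other agents stay fixed, and $\rho_i$ stays between $u_i(\alpha)$ and $u_i(\beta)$.

Put $\eta=\beta$ in case (a) and $\eta=\alpha$ in case (b). Then $\rho_i\le u_i(\eta)$ at all times, so $\gamma_i\ge c_0$ whenever $\eta$ is played. Along this process, the proof of Lemma 5.1 therefore applies to $\eta$ with $c_0,m_0$ in place of $c,m$. So $p_\eta(Z_t)^{m_0}$ is a submartingale, and

$$g_\eta(z)\ge p_\eta(z)^{m_0}.$$

In case (a), $p_\beta(z)=\epsilon u_i(\beta)\ge c_0$, which gives the bound. In case (b), $p_\alpha(z)=1-\epsilon u_i(\beta)h\ge1-h$, so

$$g_\beta(z)\le1-(1-h)^{m_0}\le m_0h.\qquad∎$$

A game is *weakly acyclic* if, from every profile, some sequence of strictly improving unilateral moves reaches $\mathcal A^*$. Coordination games have this property when the best response in Definition 2.1(a) is read as a strict improvement, since each such move raises $\sum_i u_i$.

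The second hypothesis below is the *strict local stability* of [5, Definition 5]. That paper gives a related selection result, for its variant of the dynamics and small step size [5, Theorem 3].

**Proposition 6.1.** *Suppose that the game is weakly acyclic, and that every unilateral move from $\mathcal A^*$ to its complement strictly lowers the mover's utility. Then*

$$\sum_{\alpha\notin\mathcal A^*}\pi_\alpha=O(h)\qquad\text{as }h\downarrow0.$$

*Proof.* Call $\pi_\alpha\hat P_{\alpha\beta}$ the flow from $\alpha$ to $\beta$. For small $h$, Lemma 6.1 bounds the total flow out of $\mathcal A^*$ by $|\mathcal A|m_0h$. By invariance, the total flow into $\mathcal A^*$ is the same.

Given $\alpha\notin\mathcal A^*$, take a shortest improving path $\alpha=\alpha^0,\dots,\alpha^L\in\mathcal A^*$. Invariance and Lemma 6.1(a) give $\pi_{\alpha^{k+1}}\ge b\,\pi_{\alpha^k}$. The last edge thus carries a flow of at least $b^L\pi_\alpha$ into $\mathcal A^*$. Hence $\pi_\alpha\le b^{-L}|\mathcal A|m_0h$. ∎

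In particular, Proposition 6.1 applies to the Stag-Hunt game.

### B. An example

The strictness hypothesis cannot be dropped, even for coordination games.

**Table II. A coordination game with ties**

| | L | R |
|---|---|---|
| **T** | 2, 3 | 2, 2 |
| **M** | 2, 2 | 2, 3 |
| **B** | 1, 1 | 1, 1 |

The pure equilibria of Table II are $(T,L)$ and $(M,R)$. At every other profile, some agent has a strictly improving best response that does not hurt the other agent. At each equilibrium, a move to $B$ hurts both. So this is a coordination game.

Every profile leads to $(M,L)$ in at most three unilateral moves that do not hurt the mover. Some profile has mass at least $1/6$, so invariance and Lemma 6.1(a) give

$$\pi_{(M,L)}\ge b^3/6\qquad\text{for all }h\in(0,1].$$

Thus a non-Nash state keeps positive mass even as $h\downarrow0$. This also contradicts the concentration on payoff-dominant equilibria asserted in [1, Proposition 6.1], when $\lambda\downarrow0$ is taken first, as in the argument given there.

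## VII. Conclusions

For fixed learning parameters, vanishing trembles confine APLA to the pure strategy states but eliminate none of them. The main theorem of [1] is therefore false as printed. Its corrected form follows from one submartingale inequality and a first-order expansion of the invariance equation.

The proof uses only the continuity of the gains and the bounds (3). It thus also covers the automata of [2], [3] (the case $h=1$) and the noise-free case of the rule in [4], [5]. Measurement noise and other orders of the limits in $\lambda$, $h$ and $\epsilon$ are not treated here.
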